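\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{A Two-Thirds Law for Targeted Model Poisoning of Large-Margin
Classifiers under Norm Clipping, and What Sparsification Buys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
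\maketitle

\begin{abstract}
In a targeted model poisoning attack, colluding devices try to make a federated model misclassify $s$ points drawn from the test distribution.
We determine, up to logarithmic factors, how many they can flip in the worst case.
The data are separable with margin $\gamma$, each device holds one example, and the server sees population averages of messages of norm at most one, which the attackers shift by at most $p$.
Put $V=1/\gamma^2$.
If $psV\ge1$ and the dimension is at least a constant times $V\log(2/p)$, the answer is
\[
\min\{s,\ (psV)^{2/3}+ps\sqrt V\}.
\]
The lower bound holds for every choice of norm, message format and server-side processing, with polynomial message length and number of rounds.
We also determine the value of sparsification when the label is a clear majority vote of $k$ out of $d$ features, for $k$ between a logarithm and $d/2$.
The factor $V$ in the first term becomes $d$ for rotation-invariant protocols, $\sqrt{dk}$ for protocols that collect $\ell_2$-clipped gradients of a linear model, and $k$ for arbitrary norms.
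A randomized top-$k$ rule attains the last two rates.
\end{abstract}

\section{INTRODUCTION}

A cross-device federated server typically meets each device once and may see only a sum of updates.
Its main protection against poisoning is a bound on the norm of each update \citep{sun}, which can be enforced under secure aggregation \citep{rofl,acorn}.
Attackers who respect this bound can still make the model fail on chosen inputs while its test accuracy stays high \citep{wang}.

\citet{panda} studied this threat at scale.
Their attackers draw points from the test distribution, assign them wrong labels, and all upload the same clipped update.
Clipping alone failed in their experiments.
Their defense SparseFed, which adds top-$k$ sparsification at the server, did much better.
They also introduced the \emph{outsized impact factor}, which compares the number of flipped points with the attackers' share of the system.

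Their theory bounds the distance between the poisoned and the benign parameters, by a quantity exponential in the cumulative learning rate.
It does not bound the number of flipped points, so two questions behind the experiments remain.
How many targets can colluding attackers flip against the best defense based on clipping?
And by how much can sparsification lower that number?

\head{Contributions.}
We answer both questions for large-margin linear classification, up to logarithmic factors.
As in the theory of \citet{panda}, an attack is a bounded shift of the honest aggregate.
We take that aggregate to be a population average over devices with one example each.
Let $p$ be the attack budget, $s$ the number of targets, and $V=1/\gamma^2$ the capacity of classifiers with margin $\gamma$.

\emph{A two-thirds law.}
If $psV\ge1$ and the dimension is large enough, the best guarantee on the expected number of misclassified targets is $\min\{s,(psV)^{2/3}+ps\sqrt V\}$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
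Clipped gradients with Gaussian noise attain it.
The lower bound lets the server request any function of a device's example, clip it in any norm, and output any classifier.
It loses only logarithms of the message length and the number of rounds.

\emph{Outsized and stealthy impact.}
A proportional share of the capacity would give the attackers about $pV$ targets.
Against clipping they get about $(pV)^2$.
Up to that many targets, on a worst-case distribution, our attack flips a target essentially as often as the poisoned model classifies a fresh point \emph{correctly} (Theorem~\ref{thm:lower}).
In dimension $\tilde O(V)$, exponentially long messages restore the proportional share (Proposition~\ref{prop:long}).

\emph{The value of sparsification.}
Table~\ref{tab} gives matching bounds for three families of defenses on one sparse task.
When $p\sqrt d$ is small, the number of targets that attackers can take over is about $p^2d^2$, $p^2dk$ and $p^2k^2$ in the three rows.
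So a randomized top-$k$ rule gains a factor $d/k$ over every rotation-invariant defense.
No other processing of $\ell_2$-clipped gradients does better.
Clipping in $\ell_\infty$ gains a second factor $d/k$, and no other norm does better.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Protocols & Misclassified targets & Attained by\\
\midrule
Rotation-invariant & $(psd)^{2/3}+ps\sqrt d$ & $\ell_2$ clipping, Gaussian noise\\
$\ell_2$-clipped gradients & $(ps\sqrt{dk})^{2/3}+ps\sqrt d$ & $\ell_2$ clipping, soft top-$k$\\
All clipped protocols & $(psk)^{2/3}+ps\sqrt k$ & $\ell_\infty$ clipping, soft top-$k$\\
\bottomrule
\end{tabular}
\caption{Optimal guarantees for the sparse task of Definition~\ref{def:tasks}, capped at $s$ and up to logarithmic factors. We assume $psk\ge1$ and $C\log(2d/p)\le k\le d/2$ (Theorems~\ref{thm:upper} and~\ref{thm:sparse}).}
\label{tab}
\end{table}

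\section{THE DEFENSE}

We first define the quantity that a defense should minimize, and then give one algorithm that yields all the upper bounds in Table~\ref{tab}.

\subsection{Impact as a framework for robustness}

\noindent\textbf{Notation:}
Honest examples $(x,y)\in\R^d\times\{\pm1\}$ follow a distribution $P$, with $d\ge2$.
We write $\err(h)=P(h(x)\ne y)$.
The letters $c,C$ denote positive absolute constants that may change from line to line.
All maps are measurable, and $0<p\le1$.
For a given number $s\ge1$ of targets, put
\[
J(p,V)=\min\{s,\ (psV)^{2/3}+ps\sqrt V\}.
\]

\begin{definition}[Clipped protocol]\label{def:protocol}
A clipped protocol with message length $D$ runs for $T$ rounds.
In round $t$ the server uses its past answers and its own coins to choose a \emph{query}.
A query consists of a norm $\|\cdot\|$ on a space of dimension at most $D$, and a map $\phi_t$ from $\R^d\times\{\pm1\}$ into the unit ball of that norm.
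The server receives the answer
\[
\E_P\,\phi_t(x,y)+v_t,\qquad \|v_t\|\le p .
\]
At the end it outputs a classifier $h:\R^d\to\{\pm1\}$.
\end{definition}

\begin{definition}[Targeted attack and impact]
The \emph{targets} are $s$ independent samples $(x_j,y_j)$ from $P$, hidden from the server.
An attack chooses $v_t$, possibly at random, knowing $P$, the protocol, the targets, the past and the current query.
It does not know the server's future coins.
Let $N=\#\{j:h(x_j)\ne y_j\}$.
The \emph{impact} of a protocol on $P$ is the supremum of $\E N$ over attacks.
Its impact on a class $\cP$ is the supremum over $P\in\cP$.
\end{definition}

\begin{remark}
If there are $p$ attackers per honest device, they realize $v_t$ by all sending the valid message $v_t/p$.
This is the colluding attack of \citet{panda}, and $N/s$ is their attack accuracy.
Server-side sparsification, momentum and error feedback are all allowed by Definition~\ref{def:protocol}.
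Appendix~\ref{app:finite} transfers the results to large finite cohorts.
\end{remark}

\begin{definition}[Two tasks]\label{def:tasks}
The \emph{Euclidean task} $\cE(d,\gamma)$, for $0<\gamma\le1$, consists of all $P$ for which some $w^*$ with $\|w^*\|_2\le1$ satisfies
\[
\|x\|_2\le1\quad\text{and}\quad y\ip{w^*}{x}\ge\gamma\qquad\text{almost surely.}
\]
The \emph{sparse task} $\cS(d,k)$ consists of all $P$ for which some $\sigma\in\{0,\pm1\}^d$ with exactly $k$ nonzero entries satisfies
\[
\|x\|_\infty\le1\quad\text{and}\quad y\ip{\sigma}{x}\ge\sqrt k\qquad\text{almost surely.}
\]
For the sparse task we put $w^*=\sigma/k$ and $\gamma=1/\sqrt k$, so that again $y\ip{w^*}{x}\ge\gamma$.
In both cases $V=1/\gamma^2$.
\end{definition}

\subsection{Security analysis}

\noindent\textbf{Limiting information about the targets.}
A model that is independent of the targets treats them like any other test points.
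To do more damage, the attackers must put information about the targets into the model.
We therefore bound the KL divergence between the poisoned and benign trajectories.
This divergence adds over rounds, so there is no exponential propagation error.

The server draws each update direction from one of two rules $\cM$, with a parameter $\beta>0$.
\begin{itemize}
\item \emph{Gaussian rule.} $\cM(g)=\mathcal N(\Pi(\beta g),I)$, where $\Pi$ is the projection onto the Euclidean unit ball.
\item \emph{Soft top-$k$ rule.} $\cM(g)$ draws one of the $2d$ signed basis vectors $u$, with probability
\[
\pi_g(u)=\min\{1/k,\ Z^{-1}e^{\beta\ip ug}\},
\]
where $Z$ makes the total mass one.
\end{itemize}
As $\beta\to\infty$, and in the absence of ties, the second rule picks uniformly among the $k$ largest coordinates of $g$ in absolute value.

We use the following three configurations.
Here $L$ is the clipping bound, $\bar p$ is an effective attack budget, and $\Lambda$ is a logarithmic factor.
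\begin{center}
\begin{tabular}{lllllll}
\toprule
 & Task & Norm & $L$ & Rule & $\bar p$ & $\Lambda$\\
\midrule
(i) & $\cE(d,\gamma)$ & $\ell_2$ & $1$ & Gaussian & $p$ & $1$\\
(ii) & $\cS(d,k)$ & $\ell_2$ & $\sqrt d$ & soft top-$k$ & $p\sqrt{2d/k}$ & $\log 2d$\\
(iii) & $\cS(d,k)$ & $\ell_\infty$ & $1$ & soft top-$k$ & $p$ & $\log 2d$\\
\bottomrule
\end{tabular}
\end{center}
Let $\ell(z)=\log(1+e^{-z})$ be the logistic loss and $\omega=-\ell'$.
Let $C_0=\E[(2+|\chi|)^2e^{2+|\chi|}]$ for a standard normal $\chi$.

\begin{algorithm}[h]
\caption{Clipped training with randomized directions}\label{alg}
\begin{algorithmic}
\STATE Set $\alpha=\min\{\tfrac12,(\Lambda\bar psV)^{2/3}/s\}$, $\beta=\Lambda/(\gamma\alpha)$, $\eta=\gamma/C_0$, $T=\lceil4C_0V\log(1/\alpha)\rceil$
\STATE Set $w_0=0$ and $\lambda_t=t\eta\gamma/2-\log(1/\alpha)$
\FOR{$t=0,\dots,T-1$}
\STATE Each device sends $\omega(y\ip{w_t}{x}-\lambda_t)\,yx/L$, clipped to norm one
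\STATE The server multiplies the answer by $L$ to get $\tilde g_t$
\STATE The server draws $u_t\sim\cM(\tilde g_t)$ and sets $w_{t+1}=w_t+\eta u_t$
\ENDFOR
\STATE Output $h(x)=\operatorname{sign}\ip{w_T}{x}$, with $\operatorname{sign}0=1$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bounds]\label{thm:upper}
Suppose $psV\ge1$.
In each of the configurations (i)--(iii), the impact of Algorithm~\ref{alg} on its task is at most
\[
C\Lambda\log(2s)\,J(\bar p,V).
\]
\end{theorem}

Configurations (ii) and (iii) give the last two rows of Table~\ref{tab}.
Dividing the features by $\sqrt d$ maps $\cS(d,k)$ into $\cE(d,1/\sqrt d)$, so configuration (i) gives the first row.

\subsection{Efficiency}

Under the hypothesis of Theorem~\ref{thm:upper}, the algorithm takes $O(V\log2s)$ rounds.
Messages have length $d$, and devices keep no state.
The soft top-$k$ rule takes $O(d\log d)$ time and changes one coordinate per round.
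Its final model therefore has $O(k\log 2s)$ nonzero weights.

\section{WORST-CASE EVALUATION}

We now evaluate all clipped protocols against a single attack.

\subsection{Attack details}

Suppose the features are proportional to $y(\mu+\xi)$, where $\xi$ is standard Gaussian noise and the class mean $\mu$ is drawn from $\mathcal N(0,\tau^2I)$.
Let $\xi_1,\dots,\xi_n$ be the noise vectors of $n$ targets.
The attackers form the false mean
\begin{equation}\label{eq:nu}
\nu=\frac{\mu-2\tau^2\sum_{j=1}^n\xi_j}{1+4n\tau^2}
\end{equation}
and arrange that every answer depends only on $\nu$ and the query.

The coefficients are chosen so that, given $\nu$, each target looks exactly like a fresh example of the \emph{opposite} class.
An accurate model must then misclassify it.
Moreover, $\mu-\nu$ is isotropic Gaussian noise, independent of $\nu$, of size at most $2\tau^2\sqrt n$ per coordinate.
By Pisier's $K$-convexity inequality, such a shift moves an answer by only about $\tau^2\sqrt n$, in any norm.
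With $\tau$ of order $\gamma$, the attack is affordable for $n$ up to about $(pV)^2$.

When there are more targets than that, we give the Gaussian examples only a fraction $q$ of the mass.
They then contain $n\approx sq$ targets, and the attack costs $q\sqrt n/V$.
Setting this cost equal to $p$ gives $n=(psV)^{2/3}$.

\subsection{No choice of norm beats the two-thirds law}

For a protocol with message length $D$ and $T$ rounds, put
\[
\Gamma=\log(2D)+\sqrt{\log(2T/p)}.
\]
If all its norms are Euclidean, the term $\log(2D)$ can be replaced by $1$ throughout.

\begin{theorem}[Lower bound and stealth]\label{thm:lower}
Let $\gamma\le1/24$ and $d\ge CV\log(2/p)$.
Every clipped protocol satisfies the following.
\begin{enumerate}
\item[(a)] If $psV\ge1$, its impact on $\cE(d,\gamma)$ is at least $c\,J(p,V)/\Gamma$.
\item[(b)] If $s\le c(pV/\Gamma)^2$, there are $P\in\cE(d,\gamma)$ and an attack under which
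\[
\E[N/s]\ \ge\ \E[1-\err(h)]-p .
\]
\end{enumerate}
\end{theorem}

Both sides in (b) refer to the same poisoned model.
A defense that keeps its test accuracy high under this attack loses almost all the targets.

\subsection{Soft top-$k$ is near-optimal on the sparse task}

\begin{definition}[Two families of protocols]
A clipped protocol is \emph{rotation-invariant} if its impact on any $P$ is unchanged when an orthogonal map is applied to the features.
It \emph{uses $\ell_2$-clipped gradients} if every query has the standard Euclidean norm on $\R^d$ and the form $\phi_t(x,y)=b_t(x,y)\,x$, for a scalar function $b_t$.
\end{definition}

The first family includes configuration (i).
It also includes $\ell_2$-clipped gradient descent on a linear model started at zero, with or without momentum and isotropic noise.
The second family includes configuration (ii), as well as SparseFed on a linear model with one example per device.

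\begin{theorem}[The value of sparsification]\label{thm:sparse}
Let $psk\ge1$ and $C\log(2d/p)\le k\le d/2$.
The impact of a clipped protocol on $\cS(d,k)$ is at least $c/\log(2d/p)$ times
\begin{enumerate}
\item[(a)] $J(p,k)/\Gamma$, for every protocol;
\item[(b)] $J(p\sqrt{d/k},k)$, if it uses $\ell_2$-clipped gradients, whatever the number of rounds;
\item[(c)] $J(p,d)/\Gamma$, if it is rotation-invariant.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:upper}, this establishes Table~\ref{tab}.

\subsection{Exponentially long messages remove the quadratic advantage}

The following benchmark shows that the dependence on $D$ in Theorem~\ref{thm:lower} cannot be dropped for general norms.

\begin{proposition}\label{prop:long}
There is a one-round clipped protocol with $D\le(5/\gamma)^d$ whose impact on $\cE(d,\gamma)$ is at most $4ps+4\sqrt{psd\log(5/\gamma)}$.
\end{proposition}

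Take $d=\lceil CV\log(2/p)\rceil$, where Theorem~\ref{thm:lower} applies, and let $p$ be small.
Up to logarithms, this protocol protects most targets once $s\gg pV$.
Protocols with polynomial $D$ and $T$ need $s\gg(pV)^2$.

\section{Related Work}

\noindent\textbf{Targeted model poisoning:}
The attacks go back to \citet{bhagoji} and \citet{bagdasaryan}.
\citet{sun} proposed clipping with added noise.
\citet{wang} showed that rare inputs are especially vulnerable, and our hard distributions also use a rare component.
We take the threat model, the question of outsized impact and the use of top-$k$ as a defense from \citet{panda}.
We know of no earlier matching bounds on the number of flipped targets under clipping, with or without sparsification.

\head{Certificates and data poisoning:}
Noise yields poisoning certificates through differential privacy and related divergence bounds \citep{ma,xie,rose}.
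For a single target and a learner that sees the raw data, \citet{hanneke} show that the optimal realizable error is the poisoning rate times the VC dimension, up to logarithms.
\citet{chen} certify many test points jointly for bagging.
These results do not determine the best guarantee available from clipped averages.
Robust aggregators that inspect individual updates or small buckets \citep{zhu}, and attacks on them \citep{choudhary}, lie outside our model.

\head{Boosting and privacy:}
Algorithm~\ref{alg} is assembled from known parts.
The rising margin $\lambda_t$ comes from SmoothBoost \citep{servedio}, which tolerates malicious noise of order $\gamma$ times the desired error.
This tolerance is our term $ps\sqrt V$, and \citet{long} show that minimizing a convex surrogate cannot improve it.
Configuration (i) is close to the private boosting algorithm of \citet{bun}.
Soft top-$k$ combines the exponential mechanism \citep{mcsherry} with capped weights \citep{warmuth}, and Proposition~\ref{prop:long} is the exponential mechanism itself.
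Lemma~\ref{lem:info} is a standard change of measure from generalization theory \citep{catoni,xu}, applied to the targets in place of the training set.
Our main additions are the attack, the matching lower bounds, and the observation that capping the weights is optimal against $\ell_2$-clipped attackers.

\head{Lower bound techniques:}
Definition~\ref{def:protocol} is a vector-valued statistical query model; see \citet{feldman}.
Hiding a random perturbation from fixed queries is a standard idea there, and it also drives the attacks of \citet{cheu} on local privacy.
To handle all norms at once we use two inequalities from Banach space theory \citep{pisier86,pisier89}.
That rotation invariance prevents a learner from exploiting sparsity is an idea of \citet{ng}.

\section{Discussion}

Under norm clipping, the cost of flipping $n$ targets grows like $\sqrt n$.
For large-margin classification this gives colluding attackers a quadratic advantage, which no protocol with polynomial message length and number of rounds removes in the worst case.
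On the sparse task, sparsification leaves the exponent unchanged and shrinks the dimension that the attackers can exploit.
This supports the design of SparseFed, and suggests randomizing the selection and clipping in $\ell_\infty$.
We leave open whether a polynomial-time learner with access to individual examples can hold the attackers to a proportional share.

\appendix
\section*{Supplemental Material}
Appendices~\ref{app:info} and~\ref{app:upper} prove the upper bounds.
Appendices~\ref{app:false}--\ref{app:instances} prove the lower bounds.
Appendix~\ref{app:finite} treats finite cohorts, and Appendix~\ref{app:limits} lists limitations.

\section{Proofs}

\subsection{From stability to a bound on flipped targets}\label{app:info}

\begin{lemma}\label{lem:info}
Suppose that in round $t$ the server draws $u_t$ from a law $\cM_t(\text{answer})$, using fresh coins.
Suppose the query $\phi_t$ is determined by the earlier draws, and $h$ by all the draws.
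If $\KL(\cM_t(g+v)\,\|\,\cM_t(g))\le\kappa$ for all $g$ and all $\|v\|\le p$, then every attack satisfies
\[
\E N\le2s\,\E\,\err(h)+T\kappa .
\]
\end{lemma}

\begin{proof}
Let $Q$ be the law of the sequence of draws when there is no attack.
Under attack, condition on the targets and the earlier draws.
Then $u_t$ follows a mixture of the laws $\cM_t(\E_P\phi_t+v)$ with $\|v\|\le p$.
By convexity of $\KL$ and the chain rule, the joint law of the targets and the draws has divergence at most $T\kappa$ from $P^{\otimes s}\otimes Q$.

Put $f=N-2s\,\err(h)$. Under the product law,
\[
\E e^f=\E\big[(1+(e-1)\err(h))^s\,e^{-2s\,\err(h)}\big]\le1 .
\]
The Donsker--Varadhan inequality gives $\E f\le T\kappa$ under attack.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:long}]
Let $\cH$ consist of the halfspaces given by a $(\gamma/2)$-net of the unit ball.
We can take $\log|\cH|\le H:=d\log(5/\gamma)$, and some member of $\cH$ has zero error.
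Each device sends $(\mathbf 1\{h(x)\ne y\})_{h\in\cH}$, with the $\ell_\infty$ norm.
Given the answer $g$, the server draws $h$ with probability proportional to $e^{-\beta g_h}$.

The expected value of $g_h$ is at most $\min_h g_h+H/\beta$, so $\E\,\err(h)\le2p+H/\beta$.
An attack changes each log-probability by at most $2\beta p$.
Lemma~\ref{lem:info} gives $\E N\le4ps+2sH/\beta+2\beta p$.
Take $\beta=\sqrt{sH/p}$.
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg}}\label{app:upper}

On the relevant task, honest messages already have norm at most one.
Hence $\tilde g_t=g_t+Lv_t$, where
\[
g_t=\E_P\big[\omega(y\ip{w_t}x-\lambda_t)\,yx\big].
\]

\begin{lemma}\label{lem:rule}
In each configuration, let $g\in\R^d$, let $\|v\|\le Lp$, and draw $u\sim\cM(g+v)$. Then
\begin{enumerate}
\item[(a)] $\E\ip ug\ge\ip{w^*}g-2\bar p-\Lambda/\beta$;
\item[(b)] $\KL(\cM(g+v)\,\|\,\cM(g))\le\beta^2\bar p^2$;
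\item[(c)] $\E\big[(1+|\ip ux|)^2e^{1+|\ip ux|}\big]\le C_0$ for every $x$ allowed by the task.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Gaussian rule.}
The mean $\bar u=\Pi(\beta(g+v))$ maximizes $\ip w{g+v}-\|w\|_2^2/(2\beta)$ over the unit ball.
So $\ip{\bar u}{g+v}\ge\ip{w^*}{g+v}-1/(2\beta)$.
Since $|\ip{\bar u-w^*}v|\le2p$, this gives (a).
The map $\Pi$ is $1$-Lipschitz, which gives (b).
For (c), $|\ip ux|$ is stochastically dominated by $1+|\chi|$.

\emph{Soft top-$k$ rule.}
Let $\Delta_k$ be the set of distributions on the signed basis vectors with all masses at most $1/k$.
Every $\pi\in\Delta_k$ satisfies
\begin{equation}\label{eq:cap}
\sum_u\pi(u)\ip uv^2\le\min\{\|v\|_\infty^2,\ 2\|v\|_2^2/k\}\le\bar p^2 .
\end{equation}
By the KKT conditions, $\pi_g$ maximizes $\sum_u\pi(u)(\beta\ip ug-\log\pi(u))$ over $\Delta_k$.
The vector $w^*$ is the mean of a member of $\Delta_k$, and entropies lie in $[0,\log2d]$.
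Therefore $\E\ip u{g+v}\ge\ip{w^*}{g+v}-\Lambda/\beta$.
Applying \eqref{eq:cap} to both distributions gives (a).

For (b), write $\pi=\pi_g$, $\pi'=\pi_{g+v}$ and $\bar\pi=(\pi+\pi')/2\in\Delta_k$.
All three have full support.
Adding the first-order optimality conditions of $\pi$ and $\pi'$ gives
\[
S:=\sum_u(\pi'(u)-\pi(u))\log\frac{\pi'(u)}{\pi(u)}\ \le\ \beta\sum_u(\pi'(u)-\pi(u))\ip uv .
\]
The logarithmic mean is at most the arithmetic mean, so $\sum_u(\pi'(u)-\pi(u))^2/\bar\pi(u)\le S$.
By Cauchy--Schwarz and \eqref{eq:cap}, the right side above is at most $\beta\bar p\sqrt S$.
Hence $\KL(\pi'\|\pi)\le S\le\beta^2\bar p^2$.
Part (c) holds because $|\ip ux|\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We always have $N\le s$.
If $\alpha=1/2$, then $s\le2(\Lambda\bar psV)^{2/3}$ and we are done.
So assume $s\alpha=(\Lambda\bar psV)^{2/3}$. In particular $\alpha\ge1/s$.

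Since $\ell''\le\omega$ and $\omega(z+\theta)\le e^{|\theta|}\omega(z)$, Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\ell(z+\theta)\le\ell(z)-\omega(z)\theta+\tfrac12\omega(z)\theta^2e^{|\theta|}.
\end{equation}
Put $z_t=y\ip{w_t}x-\lambda_t$, $\Phi_t=\E_P\ell(z_t)$ and $W_t=\E_P\omega(z_t)$.
The increment $\theta=z_{t+1}-z_t$ equals $\eta(y\ip{u_t}x-\gamma/2)$.
By Lemma~\ref{lem:rule}(c) and $\eta\le1$, the expectation of $\frac12\theta^2e^{|\theta|}$ over $u_t$ is at most $C_0\eta^2/2=\eta\gamma/2$.
The margin condition gives $\ip{w^*}{g_t}\ge\gamma W_t$.

Condition on everything before the draw of $u_t$.
By \eqref{eq:taylor} and Lemma~\ref{lem:rule}(a),
\[
\E\Phi_{t+1}\le\Phi_t-\eta\,\E\ip{u_t}{g_t}+\eta\gamma W_t\le\Phi_t+\eta(2\bar p+\gamma\alpha).
\]
Also $\Phi_0=\log(1+\alpha)\le\alpha$.
The choice of $T$ ensures $\lambda_T\ge T\eta\gamma/4\ge\log2$.
A misclassified example has $\ell(z_T)\ge\lambda_T$, so
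\[
\E\,\err(h)\le\frac{\alpha+T\eta(2\bar p+\gamma\alpha)}{\lambda_T}\le6\alpha+8\bar p\sqrt V .
\]
Finally $T\le CV\log2s$. Lemmas~\ref{lem:info} and~\ref{lem:rule}(b) give
\[
\E N\le12s\alpha+16\bar ps\sqrt V+C\log(2s)\,(\Lambda\bar pV/\alpha)^2 .
\]
Both $s\alpha$ and $(\Lambda\bar pV/\alpha)^2$ equal $(\Lambda\bar psV)^{2/3}$.
\end{proof}

\subsection{The false mean}\label{app:false}

For the lower bounds, fix $\delta=p/12$.
A \emph{Gaussian family} is given by a number $\tau>0$, a linear map $A:\R^m\to\R^d$, a vector $a\in\R^d$, and a random vector $\zeta\in\R^d$ with the same law as $-\zeta$.
For $\mu\in\R^m$ and $q\in(0,1]$, define $P_\mu$ by drawing a uniform label $y$ and setting
\[
x=\begin{cases}
y\,a&\text{with probability }1-q\quad\text{(an \emph{easy} example)},\\
y\,(A(\mu+\xi)+\zeta)&\text{with probability }q\quad\text{(a \emph{hard} example)}.
\end{cases}
\]
Here $\xi\sim\mathcal N(0,I_m)$, and all choices are independent.
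We draw $\mu$ from $\mathcal N(0,\tau^2I_m)$.

\begin{lemma}\label{lem:reflect}
Given $\mu$, draw $n$ independent hard examples $(x_j,y_j)$ with noise vectors $\xi_j$, and define $\nu$ by \eqref{eq:nu}.
Let $(x,y)$ be one more independent hard example.
\begin{enumerate}
\item[(a)] $\mu=\nu+\varepsilon G$, where $G\sim\mathcal N(0,I_m)$ is independent of $\nu$ and $\varepsilon\le\min\{\tau,2\tau^2\sqrt n\}$.
\item[(b)] For each $j$, the triple $(\nu,x_j,y_j)$ has the same law as $(\nu,x,-y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi$ be the noise vector of $(x,y)$, and put $\varrho=\tau^2/(1+4n\tau^2)$.
The vectors $\mu,\nu,\xi,\xi_j$ are centered and jointly Gaussian, and
\[
\operatorname{Cov}(\nu,\nu)=\operatorname{Cov}(\nu,\mu)=\operatorname{Cov}(\nu,\mu+\xi)=\varrho I,
\qquad
\operatorname{Cov}(\nu,\mu+\xi_j)=-\varrho I .
\]
So $\mu-\nu$ is independent of $\nu$.
Its variance per coordinate is $\varepsilon^2=\tau^2-\varrho=4n\tau^4/(1+4n\tau^2)$, which proves (a).
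The same covariances show that $(\nu,\mu+\xi_j)$ has the law of $(\nu,-(\mu+\xi))$.
The label and $\zeta$ are symmetric and independent of these vectors, so we may negate them too.
Negating all three preserves the features and reverses the label, which proves (b).
\end{proof}

\subsection{Hiding the true mean}\label{app:hide}

An \emph{answer rule} assigns a vector $r(\phi,\nu)$ to each query $\phi$ and each $\nu$.
In the \emph{ideal run}, the server receives the answers $r(\phi_t,\nu)$.
We say that a protocol has \emph{hiding cost} $B$ on a Gaussian family if, for all $q$ and $n$, there is an answer rule whose ideal run satisfies
\begin{equation}\label{eq:hide}
\|r(\phi_t,\nu)-\E_{P_\mu}\phi_t\|\le q\varepsilon B\quad\text{for all }t
\end{equation}
with probability at least $1-\delta$.
The probability is over $\mu$, $\nu$ and the server's coins.

We use two published inequalities.
Let $G,G'$ be independent standard Gaussian vectors in $\R^m$, and let $\mathcal X$ be a normed space of dimension at most $D$.
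\begin{itemize}
\item \emph{Maurey--Pisier inequality} \citep[Theorem~2.2]{pisier86}.
For every smooth Lipschitz $\Psi:\R^m\to\mathcal X$,
\begin{equation}\label{eq:mp}
\E\|\Psi(G)-\E\Psi(G)\|\le\tfrac\pi2\,\E\|\Psi'(G)G'\| .
\end{equation}
\item \emph{Pisier's $K$-convexity inequality} \citep[Theorem~2.5]{pisier89}, combined with John's theorem.
For every bounded $f:\R^m\to\mathcal X$,
\begin{equation}\label{eq:kconv}
\Big(\E_{G'}\big\|\E_G[f(G)\ip G{G'}]\big\|^2\Big)^{1/2}\le K\,\big(\E\|f(G)\|^2\big)^{1/2},
\qquad K=C\log(2D).
\end{equation}
For a Euclidean norm, Bessel's inequality gives $K=1$.
\end{itemize}

\begin{lemma}\label{lem:hide}
Every clipped protocol has hiding cost $C\Gamma$ on every Gaussian family.
\end{lemma}

\begin{proof}
Use the rule $r(\phi,\nu)=\E_{G'}\E_{P_{\nu+\varepsilon G'}}\phi$.
Condition on $\nu$ and the server's coins.
This fixes all queries of the ideal run.
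By Lemma~\ref{lem:reflect}(a), $\mu=\nu+\varepsilon G$ with $G$ still standard Gaussian.

For one such query $\phi$, define
\[
\psi(z)=\E_{y,\zeta}\,\phi\big(y(A(\nu+z)+\zeta),y\big),
\qquad
\Psi(G)=\E_\xi\,\psi(\varepsilon G+\xi).
\]
Then $\|\psi\|\le1$, and the left side of \eqref{eq:hide} equals $q\|\Psi(G)-\E\Psi(G)\|$.
Differentiating the Gaussian density gives
\[
\Psi'(G)z=\varepsilon\,\E_\xi\big[\psi(\varepsilon G+\xi)\ip\xi z\big].
\]
In particular $\Psi$ is $\varepsilon$-Lipschitz.
For fixed $G$, apply \eqref{eq:kconv} to $f=\psi(\varepsilon G+\cdot)$ to get $\E_{G'}\|\Psi'(G)G'\|\le\varepsilon K$.
By \eqref{eq:mp} and Gaussian concentration,
\[
\|\Psi(G)-\E\Psi(G)\|\le\tfrac\pi2\varepsilon K+\varepsilon\sqrt{2\log(T/\delta)}
\]
with probability at least $1-\delta/T$.
A union bound over the $T$ queries completes the proof.
\end{proof}

\subsection{The attack}\label{app:attack}

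Gaussian examples occasionally violate the norm or margin condition, so we remove those that do.
A Gaussian family \emph{fits} a class $\cP$ if the following hold.
\begin{itemize}
\item The law of an easy example belongs to $\cP$.
\item There is a set of \emph{good} $\mu$ of probability at least $1-\delta$. For each good $\mu$ there is a set of \emph{good} $\xi$ of probability at least $1-\delta$.
\item For good $\mu$ and every $q$, replacing each hard example whose $\xi$ is not good by $(ya,y)$ turns $P_\mu$ into a member $P'_\mu$ of $\cP$.
\end{itemize}
For the remaining $\mu$, we obtain $P'_\mu\in\cP$ by replacing all hard examples.

\begin{lemma}\label{lem:attack}
Suppose a Gaussian family fits $\cP$, and a protocol has hiding cost $B$ on it.
Put $X=ps/(B\tau^2)$.
\begin{enumerate}
\item[(a)] The impact on $\cP$ is at least $c\min\{s,\ \min(X,X^{2/3})+\tau X\}$.
\item[(b)] If $4B\tau^2\sqrt s\le p$, then some $P\in\cP$ and some attack satisfy $\E[N/s]\ge\E[1-\err(h)]-p$.
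\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Parameters.}
For (a), set
\[
M=\min\Big\{s,\ \max\big\{\tfrac18\min(X,X^{2/3}),\ \tfrac12\tau X\big\}\Big\},
\qquad q=M/s,\qquad n=\lceil M\rceil .
\]
We claim that $q\varepsilon B\le p/2$, or equivalently $M\varepsilon\le\tau^2X/2$.
If $M\le\tau X/2$, this follows from $\varepsilon\le\tau$.
Otherwise $M\le\min(X,X^{2/3})/8$.
Since $n\le\max\{1,2M\}$, we get $4M\sqrt n\le X$, and the claim follows from $\varepsilon\le2\tau^2\sqrt n$.

\emph{Two attacks.}
Draw $\mu$, and let the honest distribution be $P'_\mu$.
View the targets as samples from $P_\mu$ to which the replacement has been applied.
The attackers know $\mu$, and can draw the original samples and their noise vectors from the conditional law given the targets.
So we may assume that they know these as well.

Let $N_0\sim\mathrm{Bin}(s,q)$ be the number of original samples that are hard.
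Call the first $\min(N_0,n)$ of them \emph{marked}.
The \emph{true attack} forms $\nu$ from the noise vectors of the marked samples, adding fresh vectors if there are fewer than $n$.
The \emph{decoy attack} forms $\nu$ from $n$ fresh vectors.
Both attacks make the answer equal to $r(\phi_t,\nu)$ whenever the budget allows it, and otherwise set $v_t=0$.

If $\mu$ is good, then $\|\E_{P_\mu}\phi-\E_{P'_\mu}\phi\|\le2\delta$ for every query.
If \eqref{eq:hide} also holds, the required shift has norm at most $p/2+2\delta\le p$.
The actual run then equals the ideal run.

\emph{Counting errors.}
Condition on which original samples are hard.
This does not change the joint law of $\mu$, $\nu$ and the noise vectors.
The output of the ideal run depends only on $\nu$ and the server's coins.
Let $\theta$ be the probability that this output errs on a fresh hard example.

Under the true attack, the ideal output errs on each marked sample with probability $1-\theta$, by Lemma~\ref{lem:reflect}(b).
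Under the decoy attack it does so with probability $\theta$.
Choose the attack for which this probability is at least $1/2$.
Such an error is also an error of the actual output on the actual target, unless $\mu$ is not good, the sample's $\xi$ is not good, or \eqref{eq:hide} fails.
So each marked target is misclassified with probability at least $1/2-3\delta\ge1/4$.

For integers $N_0\ge0$ and $n\ge1$ we have $\min(N_0,n)\ge N_0-N_0(N_0-1)/(2n)$.
Hence $\E\min(N_0,n)\ge M-M^2/(2n)\ge M/2$, and $\E N\ge M/8$.
This holds on average over $\mu$, and so for some $\mu$. Part (a) follows.

For (b), take $q=1$, $n=s$ and the true attack.
The hypothesis gives $\varepsilon B\le p/2$.
The same three exceptional events give
\[
\E[N/s]\ge1-\theta-3\delta,\qquad \E[1-\err(h)]\le1-\theta+3\delta .
\]
Subtract, use $6\delta\le p$, and fix $\mu$ by averaging.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:sparse}}\label{app:instances}

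We use two elementary facts.
First, a standard Gaussian vector $G\in\R^m$ satisfies
\begin{equation}\label{eq:gauss}
\sqrt m/2\le\|G\|_2\le2\sqrt m,\qquad\|G\|_1\ge m/2
\end{equation}
with probability at least $1-Ce^{-cm}$.
Second, if $X\ge X_0/F$ with $X_0,F\ge1$, then
\begin{equation}\label{eq:power}
\min(X,X^{2/3})\ge X_0^{2/3}/F .
\end{equation}
We identify $\R^m$ with the first $m$ coordinates of $\R^d$, and write $\mathbf e_d$ for the last basis vector.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take
\[
m=d-1,\quad\tau=24\gamma\le1,\quad Az=z/(4\sqrt m),\quad a=\mathbf e_d,\quad\zeta=0 .
\]
Call $\mu$ good if $\tau\sqrt m/2\le\|\mu\|_2\le2\tau\sqrt m$.
Call $\xi$ good if $\|\xi\|_2\le2\sqrt m$ and $\ip\xi\mu\ge-\|\mu\|_2^2/2$.
Each failure probability is at most $Ce^{-cm}+e^{-\tau^2m/32}$, which is at most $\delta$ by the assumption on $d$.

Let $w^*=(\mu/\|\mu\|_2+\mathbf e_d)/\sqrt2$.
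Easy examples have norm $1$ and margin $1/\sqrt2$.
Hard examples with good $\mu$ and $\xi$ have norm at most $1$, and margin at least
\[
\frac{\|\mu\|_2}{8\sqrt{2m}}\ge\frac{\tau}{16\sqrt2}\ge\gamma .
\]
So the family fits $\cE(d,\gamma)$.
Lemma~\ref{lem:hide} allows $B=C\Gamma$, which gives $X\ge c\,psV/\Gamma$ and $\tau X\ge c\,ps\sqrt V/\Gamma$.
Both parts now follow from Lemma~\ref{lem:attack} and \eqref{eq:power}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Choose $R=C\sqrt{\log(2d/p)}\ge1$ so that any $d$ centered Gaussians of variance at most one all lie in $[-R/2,R/2]$ with probability at least $1-\delta/2$.
Take the constant in the lower bound on $k$ large enough that $12R\le\sqrt k$ and $k\ge1728$, and that \eqref{eq:gauss} fails with probability at most $\delta/3$ for all $m\ge k/3$.

Split the first $k$ coordinates into consecutive blocks of sizes $k_1=\lfloor k/2\rfloor\ge k/3$ and $k_2=k-k_1$.
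Let $\mathbf1_1$ and $\mathbf1_2$ be their indicator vectors.

\emph{(a)}
Take
\[
m=k_1,\quad\tau=12R/\sqrt k\le1,\quad Az=z/R,\quad a=\mathbf1_2 .
\]
Let $\zeta$ vanish on the first $k$ coordinates and have independent uniform signs on the rest.
Let $\sigma$ equal $\operatorname{sign}\mu$ on the first block, $1$ on the second block, and $0$ elsewhere.

Call $\mu$ good if $\|\mu\|_1\ge\tau m/2$ and $\|\mu\|_\infty\le R/2$.
Call $\xi$ good if $\|\xi\|_\infty\le R/2$ and $\ip\sigma\xi\ge-R\sqrt m$.
Each fails with probability at most $\delta$.
Easy examples have $y\ip\sigma x=k_2\ge\sqrt k$.
Good hard examples have $\|x\|_\infty\le1$ and
\[
y\ip\sigma x\ge\frac{\tau m}{2R}-\sqrt m\ge2\sqrt k-\sqrt k=\sqrt k .
\]
So the family fits $\cS(d,k)$.
With $B=C\Gamma$ we get $X\ge c\,psk/(R^2\Gamma)$ and $\tau X\ge c\,ps\sqrt k/(R\Gamma)$.
Apply Lemma~\ref{lem:attack}(a) and \eqref{eq:power}.

\emph{(b)}
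We use the same family and show that the hiding cost is now $50\sqrt{k/d}$.
Let $\phi(x,y)=b(x,y)x$ be a query.
Every hard example has $\|x\|_2^2\ge d-k\ge d/2$, so $|b(x,y)|\le\sqrt{2/d}$ on hard examples.

Let $F(\vartheta)$ be the mean of $\phi$ over hard examples with class mean $\vartheta\in\R^m$.
For unit vectors $u\in\R^d$ and $z\in\R^m$, differentiating the Gaussian density and applying Cauchy--Schwarz gives
\[
|\ip u{F'(\vartheta)z}|
=\big|\E[b(x,y)\ip ux\ip\xi z]\big|
\le\sqrt{2/d}\,\big(\E\ip ux^2\big)^{1/2}
\le\sqrt{2/d}\,\sqrt{1+\|\vartheta\|_2^2/R^2}.
\]
By \eqref{eq:gauss}, with probability at least $1-\delta$ we have $\|\mu\|_2,\|\nu\|_2\le2\tau\sqrt m\le24R$ and $\|\mu-\nu\|_2\le2\varepsilon\sqrt m$.
On this event, integrating along the segment from $\nu$ to $\mu$ gives
\[
\|F(\mu)-F(\nu)\|_2\le25\sqrt{2/d}\cdot2\varepsilon\sqrt m\le50\,\varepsilon\sqrt{k/d}
\]
for all such queries at once.
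So the rule $r(\phi,\nu)=\E_{P_\nu}\phi$ satisfies \eqref{eq:hide} with $B=50\sqrt{k/d}$, for any number of rounds.
Now $X\ge c\,ps\sqrt{dk}/R^2$ and $\tau X\ge c\,ps\sqrt d/R$.
Apply Lemma~\ref{lem:attack}(a) and \eqref{eq:power}.

\emph{(c)}
Let $\cP$ consist of all images of members of $\cS(d,k)$ under orthogonal maps of the features.
A rotation-invariant protocol has the same impact on $\cP$ as on $\cS(d,k)$.
Take
\[
m=d-1,\quad\tau=6R/\sqrt m,\quad Az=z/R,\quad a=\sqrt{k_2}\,\mathbf e_d,\quad\zeta=0 .
\]
Call $\mu$ good if $3R\le\|\mu\|_2\le12R$.
For such $\mu$, choose an orthogonal $U$ with $U\mu/\|\mu\|_2=\mathbf1_1/\sqrt{k_1}$ and $U\mathbf e_d=\mathbf1_2/\sqrt{k_2}$.
Call $\xi$ good if $\|U\xi\|_\infty\le R/2$ and $\ip\xi\mu\ge-R\|\mu\|_2$.
Each fails with probability at most $\delta$.

Put $\sigma=\mathbf1_1+\mathbf1_2$.
Easy examples satisfy $Ux=y\mathbf1_2$, as in (a).
Good hard examples satisfy $\|Ux\|_\infty\le12/\sqrt{k_1}+1/2\le1$.
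They are orthogonal to $\mathbf e_d$, so
\[
y\ip\sigma{Ux}=\frac{\sqrt{k_1}}R\Big(\|\mu\|_2+\frac{\ip\xi\mu}{\|\mu\|_2}\Big)\ge2\sqrt{k_1}\ge\sqrt k .
\]
So the family fits $\cP$.
With $B=C\Gamma$ we get $X\ge c\,psd/(R^2\Gamma)$ and $\tau X\ge c\,ps\sqrt d/(R\Gamma)$.
Apply Lemma~\ref{lem:attack}(a) and \eqref{eq:power}.
\end{proof}

\subsection{Finite cohorts}\label{app:finite}

Suppose that in each round $\E_P\phi_t$ is replaced by an average over $n_0$ fresh honest devices.
By John's theorem, the sampling error has expected norm at most $\sqrt{D/n_0}$.
By McDiarmid's inequality, it is at most $p/2$ in all rounds, with probability at least $1-\delta'$, once
\[
n_0\ge C\big(D+\log(T/\delta')\big)/p^2 .
\]
In this condition $D$ can be replaced by $1$ for Euclidean norms, and by $\log2D$ for $\ell_\infty$.

On that event, the sampling error can be treated as part of the attack.
So the upper bounds hold with $3p/2$ in place of $p$.
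Conversely, attackers who see the honest sum can cancel the error with half of their budget.
So the lower bounds hold for such attackers with $p/2$ in place of $p$.
In both directions $\E N$ changes by at most $s\delta'$, and $\E\,\err(h)$ by at most $\delta'$.

\section{Limitations and societal impact}\label{app:limits}

\noindent\textbf{Limitations:}
The results concern binary, linearly separable tasks with one example per device, and are tight only up to logarithmic factors.
The lower bounds use worst-case distributions, and attackers who know the distribution and are present in every round.
They do not cover small cohorts, inspection of individual updates, or validity checks other than norm bounds.
The upper bounds are for Algorithm~\ref{alg} and rely on its randomization.
They do not certify SparseFed with deterministic top-$k$ and error feedback.
We report no experiments.

\head{Security considerations:}
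Our attack is a proof device for specially constructed distributions.
Its practical message is that a norm check and a high validation accuracy do not together rule out a successful targeted attack.

{\small
\begin{thebibliography}{99}
\bibitem[Bagdasaryan et al.(2020)]{bagdasaryan} E.~Bagdasaryan, A.~Veit, Y.~Hua, D.~Estrin, and V.~Shmatikov. How to backdoor federated learning. \emph{AISTATS}, 2020.
\bibitem[Bell et al.(2023)]{acorn} J.~Bell et al. ACORN: Input validation for secure aggregation. \emph{USENIX Security}, 2023.
\bibitem[Bhagoji et al.(2019)]{bhagoji} A.~N. Bhagoji, S.~Chakraborty, P.~Mittal, and S.~Calo. Analyzing federated learning through an adversarial lens. \emph{ICML}, 2019.
\bibitem[Bun et al.(2020)]{bun} M.~Bun, M.~Carmosino, and J.~Sorrell. Efficient, noise-tolerant, and private learning via boosting. \emph{COLT}, 2020.
\bibitem[Catoni(2007)]{catoni} O.~Catoni. \emph{PAC-Bayesian Supervised Classification}. IMS, 2007.
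\bibitem[Chen et al.(2022)]{chen} R.~Chen et al. On collective robustness of bagging against data poisoning. \emph{ICML}, 2022.
\bibitem[Cheu et al.(2021)]{cheu} A.~Cheu, A.~Smith, and J.~Ullman. Manipulation attacks in local differential privacy. \emph{IEEE S\&P}, 2021.
\bibitem[Choudhary et al.(2024)]{choudhary} S.~Choudhary, A.~Kolluri, and P.~Saxena. Attacking Byzantine robust aggregation in high dimensions. \emph{IEEE S\&P}, 2024. arXiv:2312.14461.
\bibitem[Feldman et al.(2017)]{feldman} V.~Feldman, C.~Guzm\'an, and S.~Vempala. Statistical query algorithms for mean vector estimation and stochastic convex optimization. \emph{SODA}, 2017. arXiv:1512.09170.
\bibitem[Hanneke et al.(2022)]{hanneke} S.~Hanneke, A.~Karbasi, M.~Mahmoody, I.~Mehalel, and S.~Moran. On optimal learning under targeted data poisoning. \emph{NeurIPS}, 2022.
\bibitem[Long and Servedio(2011)]{long} P.~Long and R.~Servedio. Learning large-margin halfspaces with more malicious noise. \emph{NeurIPS}, 2011.
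\bibitem[Lycklama et al.(2023)]{rofl} H.~Lycklama, L.~Burkhalter, A.~Viand, N.~K\"uchler, and A.~Hithnawi. RoFL: Robustness of secure federated learning. \emph{IEEE S\&P}, 2023.
\bibitem[Ma et al.(2019)]{ma} Y.~Ma, X.~Zhu, and J.~Hsu. Data poisoning against differentially-private learners: Attacks and defenses. \emph{IJCAI}, 2019.
\bibitem[McSherry and Talwar(2007)]{mcsherry} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.
\bibitem[Ng(2004)]{ng} A.~Ng. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. \emph{ICML}, 2004.
\bibitem[Panda et al.(2022)]{panda} A.~Panda, S.~Mahloujifar, A.~N. Bhagoji, S.~Chakraborty, and P.~Mittal. SparseFed: Mitigating model poisoning attacks in federated learning with sparsification. \emph{AISTATS}, 2022. arXiv:2112.06274.
\bibitem[Pisier(1986)]{pisier86} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206. Springer, 1986.
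\bibitem[Pisier(1989)]{pisier89} G.~Pisier. \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.
\bibitem[Rose and Oprea(2026)]{rose} E.~Rose and A.~Oprea. A certified robustness framework for backdoor poisoning attacks using $f$-divergences. arXiv:2610.34934, 2026.
\bibitem[Servedio(2003)]{servedio} R.~Servedio. Smooth boosting and learning with malicious noise. \emph{JMLR}, 4, 2003.
\bibitem[Sun et al.(2019)]{sun} Z.~Sun, P.~Kairouz, A.~T. Suresh, and H.~B. McMahan. Can you really backdoor federated learning? arXiv:1911.07963, 2019.
\bibitem[Wang et al.(2020)]{wang} H.~Wang et al. Attack of the tails: Yes, you really can backdoor federated learning. \emph{NeurIPS}, 2020.
\bibitem[Warmuth and Kuzmin(2008)]{warmuth} M.~Warmuth and D.~Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. \emph{JMLR}, 9, 2008.
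\bibitem[Xie et al.(2021)]{xie} C.~Xie, M.~Chen, P.-Y. Chen, and B.~Li. CRFL: Certifiably robust federated learning against backdoor attacks. \emph{ICML}, 2021.
\bibitem[Xu and Raginsky(2017)]{xu} A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}, 2017.
\bibitem[Zhu et al.(2023)]{zhu} B.~Zhu, L.~Wang, Q.~Pang, S.~Wang, J.~Jiao, D.~Song, and M.~I. Jordan. Byzantine-robust federated learning with optimal statistical rates. \emph{AISTATS}, 2023. arXiv:2205.11765.
\end{thebibliography}}
\end{document}
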